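\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\dE}{\dot{\mathbb{E}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}_{\CC}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Gaussian Product Matrices with Conjugate Mixing:\\
A Short Proof of the Sextic Spectral Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\CC^{n\times d}$, $W\in\CC^{d\times p}$ and $Z\in\CC^{n\times p}$ be independent matrices, each with i.i.d.\ centered complex Gaussian entries of arbitrary fixed variance and pseudo-variance, and for fixed $c_1,c_2\in\CC$ let
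\[
 Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr)+Z .
\]
Kanazawa derived self-consistent equations, and from them a sextic equation, for the Stieltjes transform of $Q^*Q/n$ as $n,d,p\to\infty$ proportionally. That derivation is a leave-one-out analysis of a block pencil, and it assumes that the resolvents involved are self-averaging, stable under deletions and uniformly bounded. We give a shorter proof that needs none of these assumptions. One Gaussian integration-by-parts lemma, applied once to each of $Z$, $W$ and $X$, produces a closed system of three trace identities. The self-consistent equations follow by $2\times2$ algebra, with no separate treatment of degenerate parameters. We also obtain almost sure convergence of the empirical spectral distribution and uniqueness of the solution among Stieltjes transforms of probability measures.
\end{abstract}

\tableofcontents

\section{Introduction}

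The limiting squared singular values of many Gaussian matrix models are described by a polynomial equation for the Stieltjes transform. The equation is quadratic for a single matrix \citep{MP}, cubic for a product of two \citep{Burda}, and quartic for a product plus independent noise. The quartic law was found by \citet{PW} for nonlinear random features and was identified with the product-plus-noise model by \citet{Peche}. It has been established for random features by the moment method \citep{BP} and by a cumulant expansion of the resolvent \citep{PS}.

For complex features with a non-holomorphic activation, the corresponding surrogate contains the conjugate of the product as well \citep{KanB}. This led \citet{KanA} to the conjugate-mixing ensemble
\begin{equation}\label{eq:Q}
 Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr)+Z ,
\end{equation}
in which $X$, $W$ and $Z$ are independent Gaussian matrices with i.i.d., possibly improper, entries. The main result of that paper is a system of equations coupling the limiting Stieltjes transform $g_1$ of $Q^*Q/n$ to a $2\times2$ matrix $\GG$. Eliminating $\GG$ gives a sextic equation.

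The original derivation embeds $Q$ in a $4\times4$ block pencil and applies the Schur complement formula to three families of minors, two of them nested. Each application requires concentration of quadratic forms. The convergence of the traces, their stability under deletion of rows and columns, and the boundedness of the minor resolvents are assumed. The derivation also inverts a covariance matrix that is singular when $c_1c_2=0$ or $X$ is real up to a phase, and these cases are interpreted by continuity. A fully rigorous treatment is listed there as future work, and we know of no other proof.

In this paper we prove the same equations for the same Gaussian ensemble and proportional limit, without those assumptions. The key is to track one more $2\times2$ matrix $P$, which records the traces of $(Q^*Q/n-z)^{-1}Q^*$ against the four products of $X$ or $\overline X$ with $W$ or $\overline W$. Integration by parts in $W$ expresses $P$ through $\GG$, and integration by parts in $X$ expresses $\GG$ through $P$. In the notation of Section~\ref{sc:main},
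\[
 P=-\Gamma_W\GG,\qquad \GG=\Gamma_X(\II_2-P).
\]
These relations contain no inverses, so degenerate parameters cause no difficulty. They even show that $\II_2-P$ is the inverse appearing in the final equations. No pencil is needed and no row or column is deleted. The only resolvents are those of $Q^*Q/n$ and $QQ^*/n$, which are bounded deterministically. The one random matrix result we quote is the standard bound \eqref{eq:norm} on the norm of a Gaussian matrix.

The tools are classical. Integration by parts for resolvents was developed by \citet{KKP} and \citet{Pastur}. Its uses closest to ours are the loop equations of \citet{DF} for a product of square Ginibre matrices, and the matrix-valued equations of \citet{Deitmar} for $\sum_rA_rXB_r$ with deterministic $A_r,B_r$. Our Lemma~\ref{lem:ibp} is a matrix form of the second-order Stein formula (\citealp{Stein}; \citealp[Theorem~2.1]{BZ}), and we follow the short proof of Bellec and Zhang. It bounds the error in each identity directly, as is done by \citet{HKR}, so no separate concentration argument is needed. Writing the formula with an independent copy is a familiar device in work on the matrix Dyson equation; see \citet{Erdos} for that subject. The equations themselves and the two-channel notation are due to \citet{KanA}. Our contribution is the direct route to them through the pair $(P,\GG)$. One could instead approach $g_1$ by conditioning on $X$ and invoking twice a general Marchenko--Pastur theorem for independent columns \citep{BaiZhou}. That would delegate the leave-one-out analysis to the quoted theorem, and $\GG$ would require a further argument.

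Section~\ref{sc:prel} sets up the model. Section~\ref{sc:spec} states and proves the theorem, and Section~\ref{sc:conc} comments on its scope. Appendix~\ref{app:pencil} checks that our definition of $\GG$ agrees with the original one.

\section{Preliminaries}\label{sc:prel}

\subsection{Notation and Definitions}

We write $\overline M$, $M^\top$ and $M^*$ for the conjugate, transpose and adjoint of a matrix, $\|M\|$ and $\|M\|_{\rm F}$ for its operator and Frobenius norms, and $\II_m$ for the identity. The indices $a,b,r$ range over $\{1,2\}$. The Stieltjes transform of a finite measure $\rho$ on $\RR$ is $\int(t-z)^{-1}\rho(\mathrm dt)$, for $z$ in the open upper half-plane $\CC_+$.

The notation $\zeta\sim\CN(0,v,\tau)$ means that the real and imaginary parts of $\zeta$ are jointly Gaussian and centered, with $\EE|\zeta|^2=v$ and $\EE\zeta^2=\tau$. All $|\tau|\le v$ are allowed, including $|\tau|=v$ and $v=0$.

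An $m\times m'$ matrix $N$ with independent real standard Gaussian entries satisfies
\begin{equation}\label{eq:norm}
 \PP\bigl(\|N\|>\sqrt m+\sqrt{m'}+t\bigr)\le \mathrm e^{-t^2/2},\qquad t\ge0;
\end{equation}
see \citet[Theorem~II.13]{DS}.

\subsection{Problem Setup}\label{sc:setup}

Fix $c_1,c_2\in\CC$. The matrices $X\in\CC^{n\times d}$, $W\in\CC^{d\times p}$ and $Z\in\CC^{n\times p}$ in \eqref{eq:Q} are independent, and their entries are i.i.d.\ with the fixed laws $\CN(0,v_x,\tau_x)$, $\CN(0,v_w,\tau_w)$ and $\CN(0,v_z,\tau_z)$, respectively. We regard $n$ and $p$ as functions of $d$ and let%
\footnote{Our almost sure statements hold for any coupling of the matrices at different $d$. By passing to subsequences with $d$ strictly increasing, they give convergence in probability along every sequence of dimensions satisfying \eqref{eq:limit}.}
\begin{equation}\label{eq:limit}
 d\to\infty,\qquad n/d\to\phi\in(0,\infty),\qquad p/d\to\psi\in(0,\infty).
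\end{equation}
Absorbing the constants into the factors, we put
\[
 X_1=\frac{c_1X}{\sqrt n},\quad X_2=\frac{c_2\overline X}{\sqrt n},\quad
 W_1=\frac{W}{\sqrt d},\quad W_2=\frac{\overline W}{\sqrt d},\quad
 Z_0=\frac Z{\sqrt n},
\]
so that
\begin{equation}\label{eq:Y}
 Y\equiv Q/\sqrt n=X_1W_1+X_2W_2+Z_0 .
\end{equation}
For $z\in\CC_+$, define
\begin{equation}\label{eq:RKS}
 R\equiv(Y^*Y-z\II_p)^{-1},\qquad K\equiv RY^*,\qquad
 S\equiv z(YY^*-z\II_n)^{-1}=YK-\II_n .
\end{equation}
The last equality holds because $RY^*=Y^*(YY^*-z\II_n)^{-1}$.

\section{Asymptotic Spectral Analysis}\label{sc:spec}

\subsection{Main Self-Consistent Equations}\label{sc:main}

The theorem concerns two random scalars and one random $2\times2$ matrix,
\begin{equation}\label{eq:hats}
 \hat g_1\equiv\frac1p\Tr R,\qquad
 \hat g_2\equiv\frac1n\Tr S,\qquad
 \hat\GG_{ab}\equiv\frac1d\Tr(X_a^*SX_b).
\end{equation}
These are exactly the quantities whose limits are called $g_1$, $g_2$ and $\GG$ by \citet{KanA}; for $\hat\GG$, see Appendix~\ref{app:pencil}. As in that paper, let
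\[
 \Sigma_W=\begin{pmatrix}v_w&\tau_w\\ \overline{\tau_w}&v_w\end{pmatrix},\qquad
 \Sigma_{CX}=\begin{pmatrix}|c_1|^2v_x&\overline{c_1}c_2\overline{\tau_x}\\
 c_1\overline{c_2}\tau_x&|c_2|^2v_x\end{pmatrix},
\]
and set $T_1=\Tr(\Sigma_W\Sigma_{CX})$ and $T_2=\det(\Sigma_W\Sigma_{CX})$. With $\xi=\psi zg+\psi-\phi$ and $\Xi=\psi g\xi/\phi$, define the following polynomial of degree at most six in $g$:
\begin{equation}\label{eq:F}
 F_z(g)\equiv T_2v_z\Xi^3+\bigl[T_2(\xi+\phi-2)-T_1v_z\bigr]\Xi^2
 +\bigl[v_z-T_1(\xi+\phi-1)\bigr]\Xi+\xi+\phi .
\end{equation}

\begin{theorem}\label{thm}
For the Gaussian ensemble of Section~\ref{sc:setup}, the following hold in the limit \eqref{eq:limit}.
\begin{enumerate}
\item[\rm(i)] For each $z\in\CC_+$, the triple $(\hat g_1,\hat g_2,\hat\GG)$ converges almost surely to a deterministic limit $(g_1,g_2,\GG)$. With $\Gamma_W\equiv\psi g_1\Sigma_W$ and $\Gamma_X\equiv g_2\Sigma_{CX}$, the matrix $\II_2-\Gamma_W\Gamma_X$ is invertible, and
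\begin{align}
 g_1&=-\frac1{z+v_zg_2+\Tr(\Sigma_W\GG)},\label{eq:g1}\\
 g_2&=\frac\psi\phi(1+zg_1)-1,\label{eq:g2}\\
 \GG&=\Gamma_X(\II_2-\Gamma_W\Gamma_X)^{-1}.\label{eq:G}
\end{align}
Moreover, $F_z(g_1)=0$.
\item[\rm(ii)] Almost surely, the empirical spectral distribution of $Q^*Q/n$ converges weakly to a probability measure on $[0,\infty)$ with Stieltjes transform $g_1$. No other probability measure has a Stieltjes transform that solves \eqref{eq:g1}--\eqref{eq:G}, or even $F_z=0$, for all $z\in\CC_+$.
\end{enumerate}
\end{theorem}

Equations \eqref{eq:g1} and \eqref{eq:G} are the main result of \citet[Section~3.1]{KanA}, and $F_z(g_1)=0$ is Proposition~1 there. Sections~\ref{sc:ibp} and~\ref{sc:der} show that every limit point of $(\hat g_1,\hat g_2,\hat\GG)$ satisfies \eqref{eq:g1}--\eqref{eq:G}. This already proves the original main result, in which the limits are assumed to exist. Section~\ref{sc:sextic} derives the sextic equation and uses it to prove that they do.

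\subsection{Gaussian Integration by Parts}\label{sc:ibp}

Let $U$ be one of $X,W,Z$. Let $\dot U$ be a copy of $U$ independent of $(X,W,Z)$, and let $\dE$ denote expectation over $\dot U$ alone. For a matrix-valued function $B$ of $(X,W,Z)$, write $\dot B$ for its derivative at $t=0$ when $U$ is replaced by $U+t\dot U$, $t\in\RR$. Since $t$ is real, the dot commutes with complex conjugation. Thus $U$ and $\overline U$ are handled together.

\begin{lemma}\label{lem:ibp}
Let $A$ be a constant multiple of $U$, $\overline U$, $U^\top$ or $U^*$, with entries of variance $\sigma^2$. Let $B$ be a smooth function of $(X,W,Z)$, with the shape of $A^\top$, whose derivatives of all orders grow at most polynomially. Then
\[
 \EE\bigl|\Tr(AB)-\dE\Tr(\dot A\dot B)\bigr|^2
 \le\sigma^2\,\EE\bigl[\|B\|_{\rm F}^2+\|\dot B\|_{\rm F}^2\bigr].
\]
\end{lemma}

\begin{proof}
Write $U$ as a linear function of independent real standard Gaussians $\gamma_k$, and put $\partial_k=\partial/\partial\gamma_k$. Then $A=\sum_k\gamma_kA_k$ with constant matrices $A_k$, while $\dot A=\sum_k\dot\gamma_kA_k$ and $\dot B=\sum_k\dot\gamma_k\partial_kB$. With $f_k=\Tr(A_kB)$, the difference to be estimated is $\delta=\sum_k(\gamma_kf_k-\partial_kf_k)$. Using $\EE[\gamma_kh]=\EE[\partial_kh]$ twice gives
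\begin{align*}
 \EE|\delta|^2=\sum_k\EE\bigl[\,\overline{f_k}\,\partial_k\delta\bigr]
 &=\sum_k\EE|f_k|^2+\sum_{k,l}\EE\bigl[\,\overline{f_k}\,(\gamma_l-\partial_l)\partial_kf_l\bigr]\\
 &=\sum_k\EE|f_k|^2+\sum_{k,l}\EE\bigl[\,\overline{\partial_lf_k}\,\partial_kf_l\bigr]
 \le\sum_k\EE|f_k|^2+\sum_{k,l}\EE|\partial_lf_k|^2 .
\end{align*}
The entries of $A$ are independent and centered, so $\sum_k|\Tr(A_kM)|^2=\EE|\Tr(AM)|^2=\sigma^2\|M\|_{\rm F}^2$ for every constant matrix $M$. Apply the equality of the two outer expressions pointwise to $M=B$ and $M=\partial_lB$, and use $\sum_l\|\partial_lB\|_{\rm F}^2=\dE\|\dot B\|_{\rm F}^2$.
\end{proof}

To evaluate $\dE\Tr(\dot A\dot B)$ we need two derivatives and two averages. From $\dot R=-R(\dot Y^*Y+Y^*\dot Y)R$ and \eqref{eq:RKS}, the product rule gives
\begin{equation}\label{eq:der}
 \dot K=-R\dot Y^*S-K\dot YK,\qquad
 \dot S=-S\dot YK-YR\dot Y^*S .
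\end{equation}
Next, let $A$ and $C$ both belong to one of the families $\{Z_0\}$, $\{W_1,W_2\}$, $\{X_1^*,X_2^*\}$, with $U=Z,W,X$, respectively. Entries in different positions are independent and centered. Hence, for $M$ not depending on $\dot U$,
\begin{equation}\label{eq:avg}
 \dE[\dot AM\dot C^*]=\EE\bigl[A_{11}\overline{C_{11}}\bigr](\Tr M)\,\II,\qquad
 \dE[\dot AM\dot C]=\EE\bigl[A_{11}C_{11}\bigr]M^\top .
\end{equation}
For $(A,C)=(Z_0,Z_0)$, $(W_a,W_b)$ and $(X_a^*,X_b^*)$, the coefficient in the first formula is $v_z/n$, $(\Sigma_W)_{ab}/d$ and $(\Sigma_{CX})_{ab}/n$, respectively. The coefficient in the second formula is always $O(1/d)$.

\subsection{Derivation via Three Trace Identities}\label{sc:der}

\begin{proposition}\label{prop:lim}
Fix $z\in\CC_+$. Almost surely, the sequence $(\hat g_1,\hat g_2,\hat\GG)$ is bounded, and each of its limit points satisfies \eqref{eq:g1}--\eqref{eq:G}, with both inverses well defined.
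\end{proposition}

\begin{proof}
Call a random matrix \emph{tame} if every moment of its operator norm is bounded uniformly in $d$. By H\"older's inequality, sums and products of tame matrices are tame. The matrices $X_a,W_a,Z_0$ and their dotted copies are tame by \eqref{eq:norm}, applied to real and imaginary parts. By the singular value decomposition of $Y$, the norms of $R$, $K$, $YR$ and $S$ are at most $\sup_{s\ge0}(1+s+|z|)/|s^2-z|<\infty$.

Write $\alpha\approx\beta$ if $\EE|\alpha-\beta|^2=O(1)$. We apply Lemma~\ref{lem:ibp} with $B=K$, $KX_b$ and $SX_b$. The growth condition holds because all their derivatives are polynomials in the entries of the bounded matrix $R$ and in the Gaussian variables. In each case $\sigma^2=O(1/d)$, and $B$ and $\dot B$ are tame by \eqref{eq:der}, so their squared Frobenius norms have mean $O(d)$. Therefore
\[
 \Tr(AB)\approx\dE\Tr(\dot A\dot B).
\]
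A term evaluated by the second formula in \eqref{eq:avg} is $O(1/d)$ times the trace of a tame matrix, and so is $\approx0$. This disposes of the last term inside the square brackets in each of the next three steps. Finally, define
\[
 \hat P_{ab}\equiv\frac1d\Tr(W_aKX_b).
\]

\medskip\noindent\textbf{Step 1.}
Take $U=Z$, $A=Z_0$ and $B=K$. Then $\dot Y=\dot Z_0$, and
\begin{equation}\label{eq:Z}
 \Tr(Z_0K)\approx-\dE\Tr\bigl[(\dot Z_0R\dot Z_0^*)S+(\dot Z_0K\dot Z_0)K\bigr]
 \approx-p\,v_z\hat g_1\hat g_2 .
\end{equation}

\medskip\noindent\textbf{Step 2.}
Take $U=W$, $A=W_a$ and $B=KX_b$. Then $\dot Y=\sum_rX_r\dot W_r$, and
\begin{align}
 d\,\hat P_{ab}
 &\approx-\sum_r\dE\Tr\bigl[(\dot W_aR\dot W_r^*)X_r^*SX_b+(\dot W_aKX_r\dot W_r)KX_b\bigr]\notag\\
 &\approx-p\,\hat g_1\bigl(\Sigma_W\hat\GG\bigr)_{ab}.\label{eq:W}
\end{align}

\medskip\noindent\textbf{Step 3.}
Take $U=X$, $A=X_a^*$ and $B=SX_b$. Then $\dot Y=\sum_r\dot X_rW_r$ and $\dot B=S\dot X_b+\dot SX_b$, so
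\begin{align}
 d\,\hat\GG_{ab}
 &\approx\dE\Tr(\dot X_a^*S\dot X_b)
 -\sum_r\dE\Tr\bigl[(\dot X_a^*S\dot X_r)W_rKX_b+(\dot X_a^*YRW_r^*\dot X_r^*)SX_b\bigr]\notag\\
 &\approx d\,\hat g_2\bigl(\Sigma_{CX}(\II_2-\hat P)\bigr)_{ab}.\label{eq:X}
\end{align}

\medskip\noindent\textbf{Step 4.}
Computing $\Tr(YK)$ from $YK=\II_n+S$, from $KY=\II_p+zR$, and from \eqref{eq:Y} gives the exact identities
\begin{equation}\label{eq:exact}
 n(1+\hat g_2)=p(1+z\hat g_1)=\Tr(Z_0K)+d\Tr\hat P .
\end{equation}
After division by $d$, the errors in \eqref{eq:Z}--\eqref{eq:X} have second moments $O(d^{-2})$. These are summable, so the errors tend to zero almost surely. By \eqref{eq:norm} and the Borel--Cantelli lemma, $\|X_a\|$ and $\|W_a\|$ are almost surely bounded in $d$, and hence so is $(\hat g_1,\hat g_2,\hat\GG,\hat P)$.

Given a limit point $(g_1,g_2,\GG)$, pass to a further subsequence along which $\hat P\to P$. The first equality in \eqref{eq:exact} gives \eqref{eq:g2}. The second, together with \eqref{eq:Z}--\eqref{eq:X}, gives
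\[
 1+zg_1=-v_zg_1g_2+\frac1\psi\Tr P,\qquad
 P=-\Gamma_W\GG,\qquad \GG=\Gamma_X(\II_2-P).
\]
The first two of these relations yield $g_1\bigl(z+v_zg_2+\Tr(\Sigma_W\GG)\bigr)=-1$, which is \eqref{eq:g1}. The last two yield
\[
 (\II_2-\Gamma_W\Gamma_X)(\II_2-P)=\II_2-P-\Gamma_W\GG=\II_2 .
\]
Thus $\II_2-\Gamma_W\Gamma_X$ has inverse $\II_2-P$, and the third relation is \eqref{eq:G}.
\end{proof}

\subsection{Sextic Equation and Convergence}\label{sc:sextic}

The first assertion below is the elimination carried out by \citet{KanA}, which we include for completeness. The second selects the branch.

\begin{proposition}\label{prop:sextic}
Every solution of \eqref{eq:g1}--\eqref{eq:G} satisfies $F_z(g_1)=0$. For all sufficiently large $|z|$, the polynomial $F_z$ has at most one root $g$ with $|zg|\le1$, and such a root satisfies $zg=-1+O(1/|z|)$.
\end{proposition}

\begin{proof}
At $g=g_1$, equation \eqref{eq:g2} gives $\xi=\phi g_2$ and $\Xi=\psi g_1g_2$. Hence $M\equiv\II_2-\Gamma_W\Gamma_X=\II_2-\Xi\,\Sigma_W\Sigma_{CX}$, and $\Gamma_W\GG=M^{-1}-\II_2$ by \eqref{eq:G}. Clearing the denominator in \eqref{eq:g1} and multiplying by $\psi$, we get $\xi+\phi+v_z\Xi-2+\Tr M^{-1}=0$. For a $2\times2$ matrix, $\Tr M^{-1}=\Tr M/\det M$, so
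\[
 (\xi+\phi+v_z\Xi-2)(1-T_1\Xi+T_2\Xi^2)+2-T_1\Xi=0 .
\]
The left side expands to \eqref{eq:F}.

In the variable $u=zg$ we have $\xi+\phi=\psi(1+u)$ and $\Xi=\psi u\xi/(\phi z)$. Thus $F_z(u/z)=\psi(1+u)+h_z(u)$, where $h_z$ is a polynomial of degree at most six with coefficients $O(1/|z|)$. For large $|z|$ we have $|h_z'|\le\psi/2$ on the disk $|u|\le1$. Two roots $u,u'$ in this disk then satisfy $\psi|u-u'|\le\frac\psi2|u-u'|$ and coincide. Such a root satisfies $1+u=-h_z(u)/\psi=O(1/|z|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Work on the event of probability one on which Proposition~\ref{prop:lim} holds at $z=iy$ for all rational $y>0$. By Helly's theorem, every subsequence of the empirical spectral distributions has a further subsequence converging vaguely to a measure $\rho$ on $[0,\infty)$ of mass at most one. Along it, $\hat g_1$ converges pointwise on $\CC_+$ to the Stieltjes transform $g$ of $\rho$.

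By Propositions~\ref{prop:lim} and~\ref{prop:sextic}, $g(iy)$ is a root of $F_{iy}$ for rational $y>0$. Since $|yg(iy)|\le1$, this value is uniquely determined once $y$ exceeds a deterministic threshold. By the identity theorem and Stieltjes inversion, $\rho$ depends neither on the subsequence nor on the outcome. Its mass is $\lim_{y\to\infty}(-iy\,g(iy))=1$. Hence the whole sequence converges weakly to $\rho$. The same two theorems show that any probability measure whose Stieltjes transform solves $F_z=0$ on $\CC_+$ equals $\rho$. This proves (ii), with $g_1=g$.

Now fix any $z\in\CC_+$. Almost surely, every limit point of the bounded sequence $(\hat g_1,\hat g_2,\hat\GG)$ has first coordinate $g_1(z)$ and satisfies \eqref{eq:g1}--\eqref{eq:G}. Equations \eqref{eq:g2} and \eqref{eq:G} determine its other two coordinates. The sequence therefore converges, which proves (i).
\end{proof}

\section{Conclusions}\label{sc:conc}

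For the Gaussian conjugate-mixing ensemble in the proportional limit, the self-consistent equations follow from the three trace identities \eqref{eq:Z}--\eqref{eq:X}, and they hold almost surely for all values of the parameters. The lower-degree reductions listed by \citet[Table~1]{KanA} are algebraic consequences of these equations, so they too hold without the self-averaging assumption. The proof also explains why $\tau_z$ is absent from the limit: it enters only through the term $\tau_z\Tr(K^\top K)/n$ in Step~1, which is $O(1)$, whereas the traces are normalized by $d$.

We have not verified the parts of the original assumption that concern minors of the pencil, because they are no longer needed. Lemma~\ref{lem:ibp} uses Gaussianity, and we make no claim about the non-Gaussian ensembles that \citet{KanA} explores numerically.

\appendix
\section{Agreement with the Block Pencil Definition}\label{app:pencil}

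This appendix only matches notation and is not used in the proof of Theorem~\ref{thm}. Put $\underline X=\begin{pmatrix}X_1&X_2\end{pmatrix}$ and $\underline W=\begin{pmatrix}W_1\\W_2\end{pmatrix}$. \citet{KanA} defines $\GG$ from the $(3,3)$ block of the inverse of
\[
 \mathcal L=\begin{pmatrix}
 -z\II_p&Z_0^*&\underline W^*&0\\
 Z_0&-\II_n&0&\underline X\\
 \underline W&0&0&-\II_{2d}\\
 0&\underline X^*&-\II_{2d}&0
 \end{pmatrix},
\]
as the limit of the normalized traces of its four $d\times d$ sub-blocks.

Suppose that $\mathcal L$ maps the block vector $(u_1,u_2,u_3,u_4)$ to $(0,0,h,0)$. The last two rows give $u_4=\underline Wu_1-h$ and $u_3=\underline X^*u_2$. The first two rows then read $zu_1=Y^*u_2$ and $u_2=Yu_1-\underline Xh$. Hence
\[
 u_1=K\underline Xh,\qquad u_2=S\underline Xh,\qquad u_3=\underline X^*S\underline Xh .
\]
Taking $h=0$ shows that $\mathcal L$ is invertible, and general $h$ gives $(\mathcal L^{-1})_{3,3}=\underline X^*S\underline X$. The sub-blocks of this matrix are $X_a^*SX_b$, and their normalized traces are the entries $\hat\GG_{ab}$ in \eqref{eq:hats}.

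\end{document}
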